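# The Exact Price of Malicious Nodes in High-Dimensional Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated learning, the messages usually have far more coordinates than there are nodes. In this regime some standard Byzantine attacks can be detected perfectly, while the minimax rate is the same with or without an attack. Neither fact tells us what the worst attack costs. This paper determines that cost. If a fraction $\varepsilon<1/2$ of $n$ nodes is malicious and benign messages are Gaussian with covariance $\Sigma$, the minimax squared error is asymptotically $\kappa(\varepsilon)\operatorname{tr}\Sigma/n$. Here $\kappa(\varepsilon)=(1+\sqrt\varepsilon)/(1-\sqrt\varepsilon)$ for $\varepsilon\le1/4$, and $\kappa(\varepsilon)=2(1-\varepsilon)/(1-2\varepsilon)$ beyond a phase transition at $1/4$. The optimum is attained in polynomial time. For independent coordinates with arbitrary continuous distributions, the same function gives the minimax risk for the coordinatewise medians, and the rank matrix of the messages suffices to attain it.

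## 1 Introduction

In federated learning, a central node trains a model by aggregating gradients reported by local nodes (McMahan et al., 2017). In a Byzantine attack, some of these nodes send arbitrary messages. One family of defenses replaces the average by a robust estimator (Yin et al., 2018). Another tries to find and discard the malicious nodes (Blanchard et al., 2017). Both can be misled by small coordinated perturbations (Baruch et al., 2019).

Zhu, Zhao, Luo and Deng (2021) observed that high dimension can help the defender. They fix the number of nodes $n$, let the number of parameters $p$ grow, and replace each column of the message matrix by its ranks. Their method, MANDERA, then identifies the malicious nodes under four standard attacks, so that these attacks cost only the discarded messages. They leave open what a more sophisticated attacker can do. This raises two questions. How close can any defense come to an oracle that knows the benign nodes? And is anything lost by using only ranks?

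In robust statistics, the minimax squared error for a contaminated Gaussian mean is known to be of order $\operatorname{tr}\Sigma/n+\varepsilon^2\|\Sigma\|$ (Chen et al., 2018; Minasyan and Zhivotovskiy, 2023). Efficient estimators with dimension-free contamination error begin with Diakonikolas et al. (2016) and Lai et al. (2016). When the dimension dominates $n$, the second term is negligible, and the whole effect of the attack lies in the unspecified factor in front of the first.

The closest result on this factor is due to Dalalyan and Minasyan (2022), whose estimator achieves $1+O(\sqrt\varepsilon)$ for small $\varepsilon$. Sharp results exist in other settings. Lee and Valiant (2022) treat very high dimensions without contamination, and Gupta et al. (2024) treat bounded covariance with infinitely many samples, to first order in $\varepsilon$. Chen et al. (2024) obtain the optimal order of error near $\varepsilon=1/2$. The robustness coefficients of distributed learning (Allouah et al., 2023; Bareilles et al., 2026) concern a different target, the benign sample mean. Without moment assumptions, Novikov et al. (2023) obtain nearly optimal rates for symmetric product distributions, using the numerical values of the data.

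In this paper we answer both questions. Define

$$
\kappa(\varepsilon)=
\begin{cases}
\dfrac{1+\sqrt\varepsilon}{1-\sqrt\varepsilon},&0\le\varepsilon\le\frac14,\\[2ex]
\dfrac{2(1-\varepsilon)}{1-2\varepsilon},&\frac14\le\varepsilon<\frac12.
\end{cases}
\tag{1}
$$

We prove that malicious nodes multiply the minimax risk by $\kappa(\varepsilon)$, whereas the oracle pays only $1/(1-\varepsilon)$. We give the worst attacks and matching polynomial-time defenses, and we show that ranks lose nothing in the distribution-free version of the problem. To our knowledge, the factor was not previously known for any $\varepsilon\in(0,1/2)$.

## 2 Mathematical formulation of aggregation under omniscient attacks

The central node receives a matrix $M\in\mathbb R^{n\times p}$ with rows $M_1,\dots,M_n$. The benign and malicious nodes form sets $\mathcal I_b$ and $\mathcal I_m$ of sizes $n_b$ and $n_m$. Put $\varepsilon=n_m/n<1/2$. The benign rows are independent and identically distributed (IID). The defender knows $n_m$. It can be read as an upper bound, since malicious nodes may behave honestly.

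**Definition 2.1 (Omniscient attack).** An omniscient attack consists of a set $\mathcal I_m$ and a randomized map from the benign rows to the malicious rows. Both may depend on the benign distribution and on the defense, but not on the defense's private random choices.

**Definition 2.2 (Minimax risk).** For benign rows with distribution $\mathcal N(\mu,\Sigma)$, let

$$
\mathcal R(n,n_m,\Sigma)=\inf_T\ \sup_{\mu\in\mathbb R^p,\ \text{attack}}\ \mathbb E\|T(M)-\mu\|^2 .
$$

Norms are Euclidean for vectors and spectral for matrices. The effective dimension is $r_\Sigma=\operatorname{tr}\Sigma/\|\Sigma\|$, and $\bar X_S$ denotes the average of the $X_i$ over $i\in S$. As usual, explicitly bounded semidefinite programs of polynomial size count as solvable in polynomial time. All proofs are in the supplement.

## 3 Optimal aggregation via the geometry of the message matrix

### 3.1 The worst attacks

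We construct one message matrix that has many equally likely explanations. Fix an integer $s$ with $n_b<s\le n$, and put

$$
d=s-n_b,\qquad b=n-s,\qquad c=2s-n .
$$

Split the nodes into a core $J_0$ of size $c$ and two wings $J_+,J_-$ of size $b$. Draw IID vectors $X_i\sim\mathcal N(0,\Sigma)$ for $i\in J_0\cup J_+$. Pair each $i\in J_+$ with its own $i'\in J_-$ and set $X_{i'}=2\bar X_{J_0}-X_i$.

A *scenario* $\omega$ consists of a sign and a set $D\subset J_0$ of size $d$. It determines

$$
K=J_0\cup J_\pm,\qquad S=K\setminus D,\qquad y_\omega=\bar X_S+\sqrt{s/d}\,(\bar X_S-\bar X_K).
\tag{2}
$$

In every scenario, the vectors $X_i-y_\omega$, $i\in S$, are IID $\mathcal N(0,\Sigma)$. The defender must therefore hedge among all the $y_\omega$, which leads to the following bound.

**Theorem 3.1 (Lower bound in every dimension).** *For all $1\le n_m<n/2$, all $p$ and all $\Sigma$,*

$$
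\mathcal R(n,n_m,\Sigma)\ge\kappa_{n,n_m}\frac{\operatorname{tr}\Sigma}{n},
\qquad
\kappa_{n,n_m}=\max_{s\in\{n_b+1,\dots,n\}}\frac{n\,(\sqrt s+\sqrt{s-n_b})^2}{n_b\,(2s-n)} .
$$

Substituting $s=n$ gives the first branch of (1). Substituting $s=n^2/(4n_m)$ gives the second, and this value is at most $n$ exactly when $\varepsilon\ge1/4$.

For $s=n$ there are no wings. The malicious messages then have mean

$$
\bar M_{\mathcal I_b}+\varepsilon^{-1/2}(\bar M_{\mathcal I_b}-\mu),
$$

so the attacker amplifies the benign sampling error. The differences between rows have exactly the same joint law as without an attack, and hence so does the rank matrix. No rank-based detector can see this attack. The power of correlating with the benign noise was shown earlier, for testing, by Canonne et al. (2023).

Above $1/4$, the attacker does better by being visible and presenting two wings that contradict each other.

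### 3.2 From pairwise conflicts to node weights

In high dimension the benign noise vectors are nearly orthogonal and of nearly equal length. We use this in the form

$$
\big|\langle M_i-\mu,M_l-\mu\rangle/\tau-\mathbb I(i=l)\big|\le\eta\qquad(i,l\in\mathcal I_b),
\tag{3}
$$

where $\tau>0$ is unknown. Benign nodes are then nearly equidistant, so any pair at the wrong distance contains a malicious node. Algorithm 1 turns these conflicts into weights.

> **Algorithm 1: Conflict-weighted mean**
>
> **Input:** the matrix $M$, the number $n_m$, and a tolerance $\eta$.
>
> 1. Compute $D_{il}=\|M_i-M_l\|^2/2$ and $\hat\tau=\operatorname{med}_i\operatorname{med}_{l\ne i}D_{il}$.
> 2. Join distinct nodes $i,l$ by an edge if $|D_{il}-\hat\tau|>5\eta\hat\tau$.
> 3. Minimize $\sum_i(1-\xi_i)^2$ subject to $\xi_i+\xi_l\le0$ for every edge $il$.
> 4. With $\xi_i^+=\max(\xi_i,0)$, put
> $$v_i=\frac{2\xi_i^+}{1+\xi_i^+},\qquad \bar v=\frac1n\sum_iv_i,\qquad w_i=\frac{\kappa(\varepsilon)\bar v\,v_i}{\kappa(\varepsilon)\bar v+1-v_i}.$$
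>
> **Output:** $\hat\mu=\sum_iw_iM_i/\sum_iw_i$.

Step 3 is dual to finding a balanced fractional matching, in the spirit of Nemhauser and Trotter (1975) and Fujishige (1980).

**Theorem 3.2 (Deterministic guarantee).** *Let $n\ge2n_m+2$, and suppose that (3) holds with $\eta\le1/10$. For arbitrary malicious rows, Algorithm 1 satisfies*

$$
\|\hat\mu-\mu\|^2\le(1+9n\eta)\,\kappa(\varepsilon)\,\frac{\tau}{n}.
$$

For fixed $n$, condition (3) asks only for a law of large numbers across coordinates. It requires neither Gaussian messages nor independent coordinates.

### 3.3 The minimax risk when the dimension dominates

For Gaussian messages, Theorem 3.2 is sharp once $r_\Sigma\gg n^2\log n$. To cover the whole range $r_\Sigma\gg n$, we replace (3) by a spectral condition. Call $(S,y)$ a *$\delta$-candidate* for $x_1,\dots,x_n\in\mathbb R^p$ if $|S|=n_b$ and

$$
\Big\|\big(n^{-1}\langle x_i-y,x_l-y\rangle\big)_{i,l\in S}-I\Big\|\le\delta .
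$$

**Proposition 3.3 (A common center for all candidates).** *Fix $\varepsilon_0<1/2$ and consider $\varepsilon\le\varepsilon_0$.*

*(a) For every $\gamma>0$ there are $\delta>0$ and a polynomial-time algorithm whose output $z$ satisfies $\|z-y\|^2\le\kappa(\varepsilon)+\gamma$ for every $\delta$-candidate $(S,y)$.*

*(b) For every fixed $\delta<\infty$ the same holds with a constant $C(\delta,\varepsilon_0)$ in place of $\kappa(\varepsilon)+\gamma$.*

Taking the center of a ball around all plausible means is a familiar idea (Cambus and Melnyk, 2023; Gupta et al., 2024). The work here lies in finding the radius and in reaching it efficiently. For the latter we use the sum-of-squares framework of Hopkins and Li (2018) and Kothari et al. (2018).

**Theorem 3.4 (Exact minimax risk).** *For every $\varepsilon_0<1/2$ and $\gamma>0$ there are a constant $C$ and a polynomial-time estimator $\hat\mu$, which does not use $\Sigma$, with the following property. If $\varepsilon\le\varepsilon_0$, $n\ge2n_m+2$ and $r_\Sigma\ge Cn$, then under every omniscient attack*

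$$
\mathbb E\|\hat\mu-\mu\|^2\le(\kappa(\varepsilon)+\gamma)\frac{\operatorname{tr}\Sigma}{n}.
$$

*Consequently, if $n\to\infty$, $n_m/n\to\varepsilon\in(0,1/2)$ and $r_\Sigma/n\to\infty$, then*

$$
\mathcal R(n,n_m,\Sigma)=(\kappa(\varepsilon)+o(1))\frac{\operatorname{tr}\Sigma}{n}.
$$

*This formula also holds for fixed $n$ and $n_m\ge1$ as $r_\Sigma\to\infty$, provided that $n_m\le n/4$ or $4n_m$ divides $n^2$. All these statements remain true if the attacker first inspects $n$ honest messages and then chooses which $n_m$ to replace.*

### 3.4 Optimal aggregation from the rank matrix alone

Now let the benign rows have independent coordinates, as in Zhu et al. (2021), with arbitrary unknown continuous distribution functions $G_1,\dots,G_p$. The scales may differ without bound, and means need not exist. We estimate the coordinatewise medians under the scale-free loss

$$
L(\hat\theta)=\frac1p\sum_{j=1}^p\Big(G_j(\hat\theta_j)-\frac12\Big)^2 .
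$$

Let $R$ be the matrix of columnwise ranks of $M$. A *rank rule* selects one reported value in each column, using only $R$ and private randomness. The ordinary median is a rank rule, but its loss does not even tend to zero when a fixed fraction of the nodes report large values.

**Theorem 3.5 (Ranks lose nothing).** *Let $n\to\infty$, $n_m/n\to\varepsilon\in(0,1/2)$ and $p/n\to\infty$. Then, with the infimum over all estimators,*

$$
\inf_{\hat\theta}\ \sup_{G_1,\dots,G_p,\ \text{attack}}\ \mathbb E\,L(\hat\theta)=\frac{\kappa(\varepsilon)+o(1)}{4n}.
$$

*For every $\gamma>0$, a polynomial-time rank rule has worst-case risk at most $(\kappa(\varepsilon)+\gamma+o(1))/(4n)$.*

The rule keeps one threshold in each column. It applies Proposition 3.3 to the binary matrix of comparisons with these thresholds, and moves each threshold toward the estimated median.

## 4 Values for a system of 100 nodes

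Table 1 evaluates (1) at the system sizes used in the experiments of Zhu et al. (2021). Risks are limits as $r_\Sigma\to\infty$, in units of $\operatorname{tr}\Sigma/n$. In the last column, Theorems 3.1 and 3.4 place the risk between $3.4999$ and $3.5$.

**Table 1.** The cost of $n_m$ malicious nodes among $n=100$.

| $n_m$ | 5 | 10 | 15 | 20 | 25 | 30 |
|---|---|---|---|---|---|---|
| Oracle risk | 1.053 | 1.111 | 1.176 | 1.250 | 1.333 | 1.429 |
| Minimax risk | 1.576 | 1.925 | 2.264 | 2.618 | 3.000 | 3.500 |
| Equivalent number of clean nodes | 63 | 52 | 44 | 38 | 33 | 29 |

Five malicious nodes thus cancel the contribution of about 32 benign ones, whatever defense is used.

## 5 Conclusions and Discussions

High dimension does not make Byzantine attacks harmless, but it makes their cost exactly computable. For small $\varepsilon$ the relative loss is about $2\sqrt\varepsilon$, against $\varepsilon$ for the oracle. Up to $\varepsilon=1/4$, a worst attack leaves no trace in the ranks, so perfect detection cannot be guaranteed. Optimal aggregation from ranks is nevertheless possible.

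The results have limits. They concern one aggregation round and a known bound on $n_m$. Algorithm 1 needs only pairwise distances and one quadratic program, but the algorithms behind Theorems 3.4 and 3.5 have exponents that depend on $\gamma$ and $\varepsilon_0$ and that we have not made explicit. Theorem 3.5 assumes independent coordinates and growing $n$. We do not determine the exact risk when $r_\Sigma$ is comparable to $n$.

---

# Supplement

## A Technical Proofs

### A.1 Proof of Theorem 3.1

The vectors $(X_i-\bar X_{J_0})_{i\in J_+}$ are jointly centered Gaussian and independent of $(X_i-\bar X_{J_0})_{i\in J_0}$. Reflection therefore preserves the joint law of the differences. So both signs give the same law for the differences within $K$, and we compute with the sign $+$.

The vector $\bar X_S-\bar X_K$ has covariance $d\Sigma/(n_bs)$ and is independent of $(X_i-\bar X_S)_{i\in S}$. Thus $\bar X_S-y_\omega\sim\mathcal N(0,\Sigma/n_b)$ is independent of these residuals, and the $X_i-y_\omega$, $i\in S$, are IID $\mathcal N(0,\Sigma)$. For every $\mu$ and $\omega$, the messages $M_i=\mu-y_\omega+X_i$ therefore arise from an omniscient attack with benign set $S$. The attacker draws its rows from their conditional law given the benign rows.

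Averaging $y_\omega-\bar X_{J_0}$ over $D$ gives a multiple of $\bar X_{J_\pm}-\bar X_{J_0}$, with the same coefficient for both signs, or zero if $b=0$. Hence the average of $y_\omega$ over all scenarios is $\bar X_{J_0}$. Next,

$$
y_\omega-\bar X_{J_0}=\big(1+\sqrt{s/d}\big)(\bar X_S-\bar X_K)-(\bar X_{J_0}-\bar X_K).
$$

In units of $\Sigma$, the two differences have covariances $d/(n_bs)$ and $b/(cs)$, and cross-covariance $-bd/(cn_bs)$. With $Q=(\sqrt s+\sqrt d)^2/n_b$, this gives

$$
\frac{\mathbb E\|y_\omega-\bar X_{J_0}\|^2}{\operatorname{tr}\Sigma}
=\frac Qs+\frac b{cs}\Big(1+\frac{2d+2\sqrt{ds}}{n_b}\Big)
=\frac Qs+\frac{bQ}{cs}=\frac Qc .
\tag{4}
$$

Average the risk of an estimator $T$ over uniform $\omega$ and uniform $\mu\in[-H,H]^p$. Substitute $\zeta=\mu-y_\omega$. Keep only the region $\|\zeta\|_\infty\le H-\sqrt H$ and the event $\max_\omega\|y_\omega\|_\infty\le\sqrt H$. For fixed $\zeta$ and $X$, the messages $\zeta+X_i$ do not depend on $\omega$, so

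$$
\operatorname{avg}_\omega\|T(\zeta+X)-\zeta-y_\omega\|^2\ge\operatorname{avg}_\omega\|y_\omega-\bar X_{J_0}\|^2 .
$$

Let $H\to\infty$, apply (4), and maximize over $s$. ∎

### A.2 A scalar inequality

Write $\kappa=\kappa(\varepsilon)$ and $r=1-2\varepsilon$.

**Lemma A.1.** *Let $0\le\varepsilon<1/2$, let $a,o\in[0,\varepsilon]$, and put $\beta=1-\varepsilon-o$. Then*

$$
2+\frac{2\big(a+\sqrt{a(\beta+a)}\big)}{\beta}\le\kappa\,(r+2a)+\frac1{1-2o}.
$$

*Proof.* For $\varepsilon=0$ both sides equal $2$, so assume $\varepsilon>0$. Fix $o$, and let $F(a)$ be the left side minus the right side. With $\lambda=\sqrt{a/(\beta+a)}$, the left side is $2/(1-\lambda)$, and

$$
F'(a)=\frac{(1+\lambda)^2}{\lambda\beta}-2\kappa .
$$

Since $F'(0+)=\infty$, the maximum of $F$ is at $a=\varepsilon$ or at an interior stationary point. Put $e=\sqrt\varepsilon$.

*The endpoint $a=\varepsilon$.* With $t=\sqrt{1-o}\in(1/\sqrt2,1]$,

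$$
F(\varepsilon)+\kappa=\frac{2t}{t-e}-\frac1{2t^2-1}.
$$

The derivative in $t$ has the sign of

$$
2t(t-e)^2-e(2t^2-1)^2=(1-2et)(2t^3-e),
$$

and $2t^3>t>e$. The maximum is therefore at $t=\min\{1,1/(2e)\}$. Its value is $(1+e)/(1-e)$ if $e\le1/2$ and $2(1-\varepsilon)/r$ otherwise. In both cases it equals $\kappa$.

*An interior stationary point.* Here

$$
2\kappa\beta=\frac{(1+\lambda)^2}{\lambda},\qquad
2\kappa a=q(\lambda):=\frac{\lambda(1+\lambda)}{1-\lambda}.
\tag{5}
$$

On $(0,1)$, the first function of $\lambda$ decreases and $q$ increases.

Suppose $\varepsilon\le1/4$. Then $2\kappa\beta\le2(1+e)^2\le(1+e)^2/e$, so $\lambda\ge e$. Hence $2\kappa a\ge q(e)=e\kappa$ and $a\ge e/2\ge\varepsilon$. So there is no interior stationary point.

Suppose $\varepsilon>1/4$. Then $r<1/2$ and $\kappa=(1+r)/r$. From $2\kappa\beta\le(1+r)^2/r$ we get $\lambda\ge r$. From

$$
q(\lambda)\le2\kappa\varepsilon=\frac{(1+r)(1-r)}r\le\frac{(2-r)(1-r)}r=q(1-r)
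$$

we get $\lambda\le1-r$. By (5) and $1-2o=2\beta-r$,

$$
F=1-r+\lambda-\frac{(1+r)\lambda}{r\,\{1+(1-r)\lambda+\lambda^2\}} .
$$

Thus $F\le0$ is equivalent to

$$
B(\lambda):=(1+r)\lambda-r(1-r+\lambda)\{1+(1-r)\lambda+\lambda^2\}\ge0 .
$$

The function $B$ is concave on $[0,\infty)$, because the subtracted cubic has nonnegative coefficients. Also $B(r)=0$ and $B(1-r)=(1-r)^2(1-2r)^2\ge0$. Hence $B\ge0$ on $[r,1-r]$. ∎

### A.3 The weighting lemma

Let $(V,\pi)$ be a finite probability space with positive masses, and write $\int g=\sum_i\pi_ig_i$. Let $\Gamma$ be a graph on $V$, with loops allowed. A set is *independent* if it spans no edge or loop. Define $\xi,v,\bar v,w$ by Steps 3 and 4 of Algorithm 1, now minimizing $\int(1-\xi)^2$ and taking $\bar v=\int v$. These depend only on $(\Gamma,\pi,\varepsilon)$.

**Lemma A.2.** *Let $S$ be an independent set with $\pi(S)=1-\varepsilon>1/2$. Let $u_i$ be Euclidean vectors, and let $\alpha$ be a real function that vanishes on $S$. Suppose that every real function $g$ supported on an independent set satisfies*

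$$
\Big\|\int gu\Big\|^2\le\int g^2+2\int g\int g\alpha .
\tag{6}
$$

*Then $\int w>0$ and $\|\int wu\|^2\le\kappa\,(\int w)^2$.*

*Proof.* **Step 1: the matching.** The Karush–Kuhn–Tucker conditions give a symmetric nonnegative matrix with row sums $\pi_i(1-\xi_i)$, supported on edges with $\xi_i+\xi_l=0$. In particular $\xi\le1$, so $0\le v\le1$.

Divide the entry $(i,l)$ by $1+|\xi_i|=1+|\xi_l|$. The resulting symmetric matrix, which we call the flow, has row sums $\pi_i(1-v_i)$ and total mass $1-\bar v$. All flow from $S$ ends in $S^c$, so the rows in $S^c$ carry at least half of the total. That is, $\varepsilon-\int_{S^c}v\ge(1-\bar v)/2$, or

$$
r+2\int_{S^c}v\le\bar v .
\tag{7}
$$

Hence $\bar v>0$ and $\int w>0$.

**Step 2: one level.** For $t\in[0,1)$ define

$$
L_t=\{v>t\}=\Big\{\xi>\frac t{2-t}\Big\},\qquad O_t=\Big\{\xi<-\frac t{2-t}\Big\},
$$

$$
a_t=\pi(L_t\setminus S),\qquad o_t=\pi(O_t\cap S),\qquad A_t=\int_{L_t}\alpha .
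$$

All flow from $O_t$ ends in $L_t$, and all flow from $O_t\cap S$ ends in $L_t\setminus S$. Since $v=0$ on $O_t$,

$$
o_t\le\int_{L_t\setminus S}(1-v)\le a_t\le\varepsilon,\qquad 2o_t\le2\pi(O_t)\le1-\bar v .
\tag{8}
$$

By the constraints on $\xi$, every neighbor of $L_t$ lies in $O_t$. So $L_t\cup(S\setminus O_t)$ is independent. Apply (6) with $g=1$ on $L_t\setminus S$, $g=-A_t$ on $S\setminus O_t$, and $g=0$ elsewhere. With $\beta_t=1-\varepsilon-o_t>0$, this gives

$$
0\le a_t+2a_tA_t-\beta_tA_t^2,
\qquad\text{so}\qquad
A_t\le\frac{a_t+\sqrt{a_t(\beta_t+a_t)}}{\beta_t}.
$$

Lemma A.1 and (8) now yield

$$
1+2A_t\le\kappa r+2\kappa a_t+\frac{2o_t}{1-2o_t}
\le\kappa r+2\int_{L_t\setminus S}\Big(\kappa+\frac{1-v}{\bar v}\Big).
\tag{9}
$$

**Step 3: all levels.** The function $h(t)=\kappa\bar vt/(\kappa\bar v+1-t)$ increases from $0$ to $1$ on $[0,1]$. We have

$$
w=h(v)=\int_0^1\mathbb I_{L_t}\,dh(t),\qquad
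h(v)\Big(\kappa+\frac{1-v}{\bar v}\Big)=\kappa v .
$$

Integrating (9) against $dh$ and using (7),

$$
1+2\int w\alpha\le\kappa r+2\kappa\int_{S^c}v\le\kappa\bar v .
$$

Put $W=\int w$. Since $w\le v$ and $w(\kappa\bar v+1-v)=\kappa\bar vv$,

$$
\int w^2\le\int wv=(\kappa\bar v+1)W-\kappa\bar v^2 .
$$

The support $L_0$ of $w$ is independent, so (6) gives

$$
\Big\|\int wu\Big\|^2\le(\kappa\bar v+1)W-\kappa\bar v^2+(\kappa\bar v-1)W
=\kappa\,(2\bar vW-\bar v^2)\le\kappa W^2 .\qquad∎
$$

### A.4 Proof of Theorem 3.2

Since $n_b-1>n_m$, the inner median at a benign node lies within the range of the benign values $D_{il}$. Benign nodes are a majority, so $\hat\tau$ lies in that range too. By (3), the range is contained in $[(1-2\eta)\tau,(1+2\eta)\tau]$. Hence $\mathcal I_b$ is independent, and every nonadjacent pair $i\ne l$ has $|D_{il}-\tau|\le8\eta\tau$.

Put $u_i=\sqrt{n/\tau}\,(M_i-\mu)$. Let $\alpha_i=(\|u_i\|^2-n)/2$ on $\mathcal I_m$ and $\alpha_i=0$ on $\mathcal I_b$. By polarization, all equal or nonadjacent $i,l$ satisfy

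$$
|\langle u_i,u_l\rangle-n\,\mathbb I(i=l)-\alpha_i-\alpha_l|\le9n\eta .
$$

With uniform $\pi$, inequality (6) therefore holds up to an added term $9n\eta(\int|g|)^2\le9n\eta\int g^2$. Apply Lemma A.2 to $u/\sqrt{1+9n\eta}$ and $\alpha/(1+9n\eta)$. ∎

### A.5 Proof of Proposition 3.3

We use the theorem of Schmüdgen (1991). If $\{g_1\ge0,\dots,g_N\ge0\}$ is compact and a polynomial is strictly positive on it, then that polynomial equals $\sum_{J\subset[N]}\varsigma_J\prod_{j\in J}g_j$, where each $\varsigma_J$ is a sum of squares.

**Step 1: the algorithm.** Take variables $\sigma\in\mathbb R^n$, $y\in\mathbb R^p$ and $B_\pm\in\mathbb R^{n\times n}$. The $\delta$-candidates are described by the equations

$$
\sigma_i^2=\sigma_i,\qquad \sum_i\sigma_i=n_b,\qquad \delta I\pm T=B_\pm^\top B_\pm,
\tag{10}
$$

where $T_{il}=\sigma_i\sigma_l\{n^{-1}\langle x_i-y,x_l-y\rangle-\mathbb I(i=l)\}$. All solutions are bounded in terms of the input, so a redundant ball constraint may be added.

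A *pseudo-expectation* of even degree $\ell$ is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $\ell$. It satisfies $\tilde{\mathbb E}1=1$, is nonnegative on squares, and vanishes on multiples of the equations (10). The algorithm maximizes the concave function

$$
\mathcal V(\tilde{\mathbb E})=\tilde{\mathbb E}\|y\|^2-\|\tilde{\mathbb E}y\|^2
$$

to accuracy $t^2$, for a small constant $t$, and outputs $z=\tilde{\mathbb E}y$. This is a semidefinite program of size $(np)^{O(\ell)}$. If it is infeasible, the output is arbitrary.

Let $\mathcal V^*$ be the optimum. Mixing $\tilde{\mathbb E}$ with evaluation at a candidate, with weights $1-t$ and $t$, gives

$$
(1-t)(\mathcal V^*-t^2)+t(1-t)\|z-y\|^2\le\mathcal V^* .
$$

Thus $\|z-y\|^2\le\mathcal V^*/(1-t)+t$ for every candidate. It remains to bound $\mathcal V^*$ for some $\ell$ that does not depend on $n$, $p$ or the data.

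**Step 2: reduction to finitely many variables.** Take $m$ copies $(\sigma^k,y^k,B^k_\pm)$ of the variables. For $A\subset[m]$ and $k\in A$, put

$$
\chi_A(i)=\prod_{l\in A}\sigma_i^l\prod_{l\notin A}(1-\sigma_i^l),\qquad
\pi_A=\frac1n\sum_i\chi_A(i),\qquad
U_{A,k}=\frac1n\sum_i\chi_A(i)(x_i-y^k).
$$

The *summary* consists of $\varepsilon$, the numbers $\pi_A$, and the Gram matrix of the vectors $U_{A,k}$ and $y^k-y^1$. Its size depends only on $m$. Regard its entries as free variables, and let $\mathcal K_\delta$ be the set defined by the following polynomial conditions.

1. $0\le\varepsilon\le\varepsilon_0$, $\pi_A\ge0$, $\sum_A\pi_A=1$, and $\sum_{A\ni k}\pi_A=1-\varepsilon$ for each $k$.
2. All principal minors of the Gram matrix are nonnegative.
3. $\|U_{A,k}-U_{A,l}-\pi_A(y^l-y^k)\|^2=0$ for $k,l\in A$.
4. $\big|\,\|\sum_{A\in\mathcal A}U_{A,k}\|^2-\sum_{A\in\mathcal A}\pi_A\big|\le\delta$ for each $k$ and each family $\mathcal A$ of sets containing $k$.

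After substituting the definitions, the equalities hold modulo (10). Each inequality becomes a sum of squares modulo (10), with degree bounded in terms of $m$. For condition 1 this follows from $\chi_A(i)^2=\chi_A(i)$, and for condition 2 from the Cauchy–Binet formula. For condition 4, put $g_i=\sum_{A\in\mathcal A}\chi_A(i)$. The expression inside the absolute value is then $n^{-1}g^\top T^kg$, and

$$
\delta\pm n^{-1}g^\top T^kg=\frac\delta n\sum_i(1-g_i)^2+\frac1n\|B^k_\pm g\|^2 .
$$

The set $\mathcal K_\delta$ is compact. Indeed, condition 2 realizes the Gram matrix by vectors, and condition 4 bounds the $U_{A,k}$. Condition 1 gives $\sum_{A\ni k,l}\pi_A\ge1-2\varepsilon_0>0$, so condition 3 bounds $y^k-y^l$.

**Step 3: the case $\delta=0$.** We claim that on $\mathcal K_0$,

$$
\Psi:=\frac1{2m^2}\sum_{k,l}\|y^k-y^l\|^2\le\kappa(\varepsilon).
\tag{11}
$$

Realize the Gram matrix by vectors, with $y^1=0$. Take as vertices the sets $A$ with $\pi_A>0$, and join two of them when they are disjoint. The empty set, if present, has a loop. Put $x_\emptyset=0$ and $x_A=y^k+U_{A,k}/\pi_A$ for $k\in A$. By condition 3, this does not depend on $k$.

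By condition 4, $\langle x_A-y^k,x_B-y^k\rangle=\mathbb I(A=B)/\pi_A$ whenever $k\in A\cap B$. So distinct nonadjacent vertices satisfy $\|x_A-x_B\|^2=1/\pi_A+1/\pi_B$.

Now fix $k$, and put $u_A=x_A-y^k$ and $\alpha_A=(\|u_A\|^2-1/\pi_A)/2$. Then $\alpha$ vanishes on the independent set $\{A:A\ni k\}$, which has mass $1-\varepsilon$. For all intersecting $A,B$,

$$
\langle u_A,u_B\rangle=\mathbb I(A=B)/\pi_A+\alpha_A+\alpha_B ,
$$

so (6) holds. By Lemma A.2, $y^k$ is within $\sqrt{\kappa(\varepsilon)}$ of the point $\int wx/\int w$, which does not depend on $k$. Since $\Psi$ is the variance of the points $y^1,\dots,y^m$, (11) follows.

**Step 4: the certificate.** Choose a polynomial $P$ with $\kappa+\gamma/4\le P\le\kappa+\gamma/2$ on $[0,\varepsilon_0]$. Then $P(\varepsilon)-\Psi>0$ on $\mathcal K_0$. The compact sets $\mathcal K_\delta$ decrease to $\mathcal K_0$, so the same holds on $\mathcal K_\delta$ for some $\delta>0$.

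Apply Schmüdgen's theorem and substitute the definitions from Step 2. This writes $P(\varepsilon)-\Psi$ as a sum of squares modulo the $m$ copies of (10), in a degree $\ell$ that depends only on $m$, $\gamma$ and $\varepsilon_0$.

The product functional $\tilde{\mathbb E}^{\otimes m}$ vanishes on multiples of the equations. It is nonnegative on squares, because its moment matrix is a tensor power of a positive semidefinite matrix. Therefore

$$
(1-1/m)\,\mathcal V(\tilde{\mathbb E})=\tilde{\mathbb E}^{\otimes m}\Psi\le\kappa(\varepsilon)+\gamma/2 .
$$

Taking $m$ large and $t$ small proves (a). For (b), take $m=2$ and replace $P$ by a constant that exceeds the maximum of $\Psi$ on the compact set $\mathcal K_\delta$. ∎

### A.6 Proof of Theorem 3.4

Put $\tau=\operatorname{tr}\Sigma$. Let $Z_1,\dots,Z_n$ be IID $\mathcal N(0,\Sigma)$, with $M_i=\mu+Z_i$ on $\mathcal I_b$. We use only properties of the full collection $Z_1,\dots,Z_n$, so $\mathcal I_b$ may depend on it.

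Fix a small $\eta\le1/10$. For a unit vector $a$, Bernstein's inequality gives

$$
\mathbb P\Big(\big|\,\|\textstyle\sum_ia_iZ_i\|^2-\tau\big|>\eta\tau/2\Big)\le2\exp(-c_0\eta^2r_\Sigma)
$$

with an absolute constant $c_0>0$. Take a union bound over a $1/4$-net of size $9^n$. Outside an event of probability $2e^{-C'n}$, the Gram matrix of the $Z_i$ is within $\eta\tau$ of $\tau I$ in spectral norm. Here $C'$ can be made as large as we wish by increasing $C$.

Compute $\hat\tau$ as in Algorithm 1, apply Proposition 3.3(a) to $x_i=\sqrt{n/\hat\tau}\,M_i$, and scale the output back. On the good event, $|\hat\tau/\tau-1|\le2\eta$ and $(\mathcal I_b,\sqrt{n/\hat\tau}\,\mu)$ is a $4\eta$-candidate. With accuracy $\gamma/4$ in the proposition and $\eta$ small enough, the squared error is at most $(\kappa+\gamma/2)\tau/n$.

To control the bad event, let $M_{i^*}$ be a message that minimizes the distance to its $n_b$-th nearest message, itself included. Project the estimate onto the ball of radius $4\sqrt{\hat\tau}$ about $M_{i^*}$.

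Put $\rho=\max_i\|Z_i\|$. The minimized distance is at most $2\rho$, and any $n_b$ messages include a benign one, so $\|M_{i^*}-\mu\|\le3\rho$. On the good event the ball therefore contains $\mu$, and projection does not increase the error. In all cases $\hat\tau\le2\rho^2$, so the error is at most $9\rho$. Since $\mathbb E\rho^4\le3n\tau^2$, the bad event contributes at most $81\sqrt{6n}\,e^{-C'n/2}\tau$. This is at most $\gamma\tau/(2n)$ for large $C'$.

The matching lower bounds follow from Theorem 3.1. Take $s=n$ if $\varepsilon\le1/4$, and take the integer nearest to $n^2/(4n_m)$ otherwise. ∎

### A.7 Proof of Theorem 3.5: the upper bound

In this section $C$ denotes constants that depend at most on $\varepsilon$.

**Step 1: all thresholds at once.** The variables $U_{ij}=G_j(M_{ij})$, $i\in\mathcal I_b$, are IID uniform. For $q\in[0,1]^p$, let $Z(q)$ be the $n_b\times p$ matrix with entries $\mathbb I(U_{ij}\le q_j)-q_j$. Let $q^0=(\frac12,\dots,\frac12)$, and fix a small $\eta>0$. We claim that, with probability $1-O(e^{-n})$,

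$$
\begin{aligned}
&\|(4/p)Z(q^0)Z(q^0)^\top-I\|\le\eta,\qquad \sup_q\|Z(q)\|\le C\sqrt p,\\
&\|Z(q)-Z(q^0)\|\le C\eta^{1/4}\sqrt p\quad\text{whenever }\|q-q^0\|^2\le\eta^3p .
\end{aligned}
\tag{12}
$$

The matrix $2Z(q^0)$ has IID sign entries. So the first bound follows from Bernstein's inequality and a net, as in A.6.

For the other two, fix a unit vector $a$. Let $H_j$ be the supremum over $q_j$ of $|\sum_ia_i\{Z(q)-Z(q^0)\}_{ij}|$, and let $W_j$ be the same supremum over $|q_j-\frac12|\le\eta$. After symmetrization and conditioning on the $U_{ij}$, the process is a sequence of partial sums of independent signed terms on each side of $\frac12$. Lévy's and Hoeffding's inequalities show that $H_j$ is sub-Gaussian with an absolute constant and that $\mathbb EW_j^2\le C\eta$.

If $\|q-q^0\|^2\le\eta^3p$, at most $\eta p$ coordinates have $|q_j-\frac12|>\eta$. Hence

$$
\|a^\top\{Z(q)-Z(q^0)\}\|^2\le\sqrt\eta\,p+\sum_j\big\{W_j^2+H_j^2\,\mathbb I(H_j^2>\eta^{-1/2})\big\}.
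$$

The summands are independent and sub-exponential, with means at most $C\sqrt\eta$. With probability $1-2e^{-\eta p/C}$, the right side is at most $C\sqrt\eta\,p$ and also $\sum_jH_j^2\le Cp$. Since $p/n\to\infty$, a union bound over a $1/2$-net of size $5^n$ proves (12).

**Step 2: estimating the distribution functions.** For thresholds $t_1,\dots,t_p$, put

$$
g_j=G_j(t_j)-\tfrac12,\qquad x_i=2\sqrt{n/p}\,\big(\mathbb I(M_{ij}\le t_j)-\tfrac12\big)_{j\le p}.
$$

On the event (12), the pair $(\mathcal I_b,2\sqrt{n/p}\,g)$ is always a $C$-candidate. It is a $C\eta^{1/4}$-candidate when $\|g\|^2\le\eta^3p$. Choose $\eta$ small enough for Proposition 3.3(a) to apply.

Run both algorithms of Proposition 3.3, and project the output of (a) onto the ball that (b) guarantees to contain the target. Scale back and clip to $[-\frac12,\frac12]^p$. On (12), the result $\hat g$ satisfies, for all thresholds simultaneously,

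$$
\|\hat g-g\|^2\le\frac{Cp}n,\qquad\text{and}\qquad
\|\hat g-g\|^2\le\frac{(\kappa(n_m/n)+\gamma)\,p}{4n}\ \text{ if }\|g\|^2\le\eta^3p .
\tag{13}
$$

**Step 3: moving the thresholds.** For real $a$, let $t_j(a)$ be the $\lceil a\rceil$-th smallest entry of column $j$. Put $t_j(a)=-\infty$ for $a\le0$ and $t_j(a)=+\infty$ for $a>n$.

Start from $a=0\in\mathbb R^p$. Repeat $n^3$ times: compute $\hat g$ at the thresholds $t_j(a_j)$, and replace $a$ by $a-\hat g$. Output the thresholds of a uniformly random iteration. Replace infinite outputs by the extreme reported values, which cannot increase the loss. All comparisons are determined by $R$, so this is a polynomial-time rank rule.

The analysis is a potential argument of the kind used in online learning. Let $g_j(a)=G_j(t_j(a))-\frac12$ and $\Phi_j(a)=\int_0^ag_j$. Then $\Phi_j\ge-n/2$ everywhere. Let $\Delta_j$ be the largest spacing into which the benign $U_{ij}$ cut $[0,1]$. Each step crosses at most one jump of $g_j$, and each jump is at most $\Delta_j$. Hence

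$$
\Phi_j(a_j-\hat g_j)-\Phi_j(a_j)\le-\hat g_j\,g_j(a_j)+|\hat g_j|\Delta_j .
$$

Let $A^2$ and $B^2$ be the averages of $\|g\|^2$ and $\|\hat g-g\|^2$ over the iterations. Summing over coordinates and iterations gives

$$
A^2-AB\le p/n^2+\|\Delta\|(A+B),
\qquad\text{so}\qquad
A\le B+2\|\Delta\|+\sqrt p/n .
\tag{14}
$$

The expected sum of the cubed spacings is $O(n^{-2})$. So $\mathbb E\Delta_j^2=O(n^{-4/3})$ and $\mathbb E\|\Delta\|^2=o(p/n)$.

Take all expectations on the event (12). The first bound in (13), with (14), gives $\mathbb EA^2\le Cp/n$. By Markov's inequality, the expected fraction of iterations with $\|g\|^2>\eta^3p$ tends to zero. Both bounds in (13) then give

$$
\mathbb EB^2\le(\kappa(\varepsilon)+\gamma+o(1))\frac p{4n}.
$$

By (14), $\mathbb EA^2$ satisfies the same bound. The complement of (12) adds only $O(e^{-n})$ to the risk, since $L\le1/4$. ∎

### A.8 Proof of Theorem 3.5: the lower bound

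We adapt the construction of Section 3.1 to binary variables. Choose $s$ as at the end of A.6. Then $c$ and $d$ are of order $n$, and $b$ is either zero or of order $n$. We describe one column. Given the common scenario $\omega$, the columns are generated independently.

Let $\mathsf P$ be the law of a sequence of Bernoulli$(\vartheta)$ bits with $\vartheta\sim\mathrm{Beta}(k,k)$, where $k=\lceil n^{1/4}\rceil$. Draw the bits $Y_i$, $i\in J_0$, from $\mathsf P$. For an independent uniform variable $V$, let the numbers of ones in $J_+$ and $J_-$ be the $V$-quantile and the $(1-V)$-quantile of their conditional law under $\mathsf P$. Place these ones uniformly within each wing. The bits on each set $J_0\cup J_\pm$ then have law $\mathsf P$.

For a scenario $\omega$, let $V_\omega$ be the randomized probability transform of $\sum_{i\in D}Y_i$ under its conditional law given $Y_S$. It is uniform and independent of $Y_S$. Let $\vartheta_\omega$ be the $(1-V_\omega)$-quantile of the posterior of $\vartheta$ given $Y_S$. Then, given $\vartheta_\omega$, the bits in $S$ are IID Bernoulli$(\vartheta_\omega)$.

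Node $i$ reports $(1-2Y_i)U_i$, where the $U_i$ are fresh uniform variables on $[0,1]$. As in A.1, each scenario defines an omniscient attack. The benign distribution function is $G^{\vartheta_\omega}$, where

$$
G^\vartheta(t)=\vartheta(1-|t|)+\max(t,0),\qquad|t|\le1 .
$$

The reported values do not depend on $\omega$. So for independent uniform scenarios $\omega_1,\dots,\omega_m$, the Bayes risk of any estimator is at least

$$
\mathbb E\min_{|t|\le1}\frac1m\sum_{l=1}^m\Big(G^{\vartheta_{\omega_l}}(t)-\frac12\Big)^2 .
\tag{15}
$$

Consider $N\asymp n$ bits with average $\bar Y=\frac12+o(1)$. The beta posterior is asymptotically normal with mean $\bar Y$ and variance $1/(4N)$, since $k=o(\sqrt n)$. The average of $N'\asymp n$ further bits is asymptotically normal with mean $\bar Y$ and variance $(1/N+1/N')/4$. Convergence of the corresponding quantiles gives

$$
\bar Y_{J_-}=2\bar Y_{J_0}-\bar Y_{J_+}+o_P(n^{-1/2}),\qquad
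\vartheta_\omega=\bar Y_S+\sqrt{d/s}\,(\bar Y_S-\bar Y_D)+o_P(n^{-1/2}).
$$

The first relation is needed only when $b>0$. Up to the remainders, these are the reflection of Section 3.1 and formula (2). Hence

$$
\vartheta_\omega-\bar Y_{J_0}=\langle\ell_\omega,Y_{J_0\cup J_+}\rangle+o_P(n^{-1/2}),
$$

where $\ell_\omega$ is the coefficient vector of $y_\omega-\bar X_{J_0}$. Its entries sum to zero. By A.1, the vectors $\ell_\omega$ average to zero and $\|\ell_\omega\|^2=(\kappa(\varepsilon)+o(1))/n$.

Under $\mathsf P$ the bits are conditionally IID, and $\mathbb E\,\vartheta(1-\vartheta)\to1/4$. The empirical variance of the $m$ linear forms therefore has expectation $(1-1/m)(\kappa(\varepsilon)+o(1))/(4n)$. The forms have fourth moments $O(n^{-2})$, so $n$ times this variance is uniformly integrable.

Fix $m$. Every $\vartheta_{\omega_l}$ tends to $\frac12$ in probability, so the minimizer in (15) satisfies $t=o_P(1)$. The average in (15) is at least $(1-|t|)^2$ times the empirical variance of the $\vartheta_{\omega_l}$. Hence the lower limit of $n$ times (15) is at least $(1-1/m)\kappa(\varepsilon)/4$. Letting $m\to\infty$ completes the proof. ∎
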